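# What Does a Caught Change-point Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cachalot algorithm of Harchaoui and Lévy-Leduc restricts dynamic programming to the first $K_{\max}$ change-points on the Lasso path. We ask how much noise this restricted search fits. For a wide class of noise distributions, each candidate removes on average $3\sigma^2$ from the residual sum of squares, asymptotically. For Gaussian noise and an arbitrary signal, choosing among the candidates costs no more than if they had been fixed in advance, up to constants and an iterated logarithm. Consequently, the restricted search can be more accurate than the exhaustive one. On signals with $K^\star$ well-spaced change-points its squared loss is at most of order $K^\star\log\log(n/K^\star)$. Exact least squares and the Lasso both lose at least of order $K^\star\log(n/K^\star)$ on this class, however they are tuned.

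## 1 Introduction

Least-squares segmentation overfits. Given $M$ change-points and $n\gg M$ observations of pure Gaussian noise, it can isolate the $M/2$ largest observations and lower the residual sum of squares by about $\sigma^2M\log(n/M)$. This is why the usual penalties contain a logarithm of the sample size [2], [10].

Harchaoui and Lévy-Leduc [8] proposed to run the dynamic programming algorithm (DP) only on the first $K_{\max}$ locations selected by the Lasso. Their aim was speed, but they also reported fewer false alarms than with an exhaustive method. This raises a question about their reduced algorithm (rDP): does it inherit the logarithm? One might expect so, since the Lasso has examined all $n$ locations using the same data. We show that it does not, and we compute what replaces it.

Section 2 gives the exact average cost of a candidate, then an oracle inequality and a matching lower bound. Section 3 draws the consequences for the algorithm, and Section 4 reviews earlier work. In Section 5 we prove that the two-step method improves on each of its two steps.

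## 2 Theoretical approach

### 2.1 Framework

We observe $Y=\mu+\varepsilon\in\mathbb R^n$, where the $\varepsilon_i$ are i.i.d. and centered, with variance $\sigma^2$. The norm $\|\cdot\|$ is the unnormalized Euclidean norm. For an integer interval $I=(a,b]$ we write $y(I)=y(a,b]=\sum_{i\in I}y_i$. For $T\subset\{1,\dots,n-1\}$, $P_T$ is the orthogonal projection on the vectors that are constant on each segment between consecutive points of $T\cup\{0,n\}$. The letters $c,C$ denote positive absolute constants.

With $\mathrm{TV}(\theta)=\sum_k|\theta_{k+1}-\theta_k|$, the Lasso estimator and its jump set are

$$\theta^\lambda=\operatorname*{Arg\,min}_\theta\Big\{\tfrac12\|Y-\theta\|^2+\lambda\,\mathrm{TV}(\theta)\Big\},\qquad S_\lambda=\{k:\theta^\lambda_{k+1}\ne\theta^\lambda_k\}.$$

The maximal intervals on which $\theta^\lambda$ is constant are called *blocks*. We use three standard facts [5], [20], [21].

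- The sums $u_k=\sum_{i\le k}(\theta^\lambda_i-Y_i)$ satisfy $u_0=u_n=0$ and $|u_k|\le\lambda$. They equal $\lambda$ at upward jumps and $-\lambda$ at downward jumps. By definition,
$$Y(a,b]=\theta^\lambda(a,b]+u_a-u_b.\tag{1}$$
- The path $\lambda\mapsto\theta^\lambda$ is continuous. As $\lambda$ decreases, a jump never disappears and never changes sign.
- The map $Y\mapsto\theta^\lambda$ is Lipschitz, with Jacobian $P_{S_\lambda}$ almost everywhere.

We write $M$ for $K_{\max}$, with $1\le M<n$. The candidate set and the rDP criterion of [8] are given by

$$\hat\lambda=\min\{\lambda\ge0:|S_\lambda|\le M\},\qquad S=S_{\hat\lambda},\qquad J(K)=\min_{T\subset S,\ |T|\le K}\|Y-P_TY\|^2 .$$

When $\mu$ has $K^\star$ change-points $\tau_1<\dots<\tau_{K^\star}$, we denote its segment lengths by $n_1,\dots,n_{K^\star+1}$ and put $H=\sum_j1/n_j$.

### 2.2 The average cost of a candidate

A change-point fixed in advance absorbs one degree of freedom. Our first result says that one caught by the Lasso absorbs three.

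**Proposition 1.** *Assume that the noise has a fixed density $e^{-V}$, with $V\in C^2(\mathbb R)$ and $V''$ bounded, and a finite fourth moment. Let $M\to\infty$, $M/n\to0$ and*

$$K^\star\log(n/M)+nH/M=o(M).\tag{2}$$

*Then, whatever the sizes of the jumps, we have in probability*

$$\frac{\|\varepsilon\|^2-J(M)}{\sigma^2M}\to3,\qquad\hat\lambda\sqrt{\frac Mn}\to\frac{\pi\sigma}{\sqrt{12}} .$$

Gaussian noise, logistic noise and Student noise with more than four degrees of freedom are all covered. Condition (2) is automatic for a constant signal. For segments of comparable lengths it reads $K^\star\log(n/M)=o(M)$.

The proof uses two lemmas. For a continuous path $X$ on an interval, let $\mathcal E(X,\lambda)$ be the smallest energy $\int F'^2$ of a function $F$ with $|F-X|\le\lambda$ and $F=X$ at both ends. For a vector $\xi$, $\mathcal E(\xi,\lambda)$ refers to the linear interpolation $X$ of its partial sums. By convex duality, $\mathcal E(\xi,\lambda)$ is the squared norm of the Lasso fit to $\xi$, and

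$$\mathcal E(\xi,\lambda)=2\max_f\big\{\langle\xi,f\rangle-\tfrac12\|f\|^2-\lambda\mathrm{TV}(f)\big\}.\tag{3}$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and centered, with variance $v$.*

*(a) For all $\lambda>0$, $\ \mathbb E\,\mathcal E(\xi,\lambda)\le C\big(v+nv^2/\lambda^2+n\,\mathbb E[\xi_1^2\mathbf 1_{|\xi_1|>\lambda/6}]\big)$. For Gaussian variables the last term can be omitted.*

*(b) If the law is fixed and has a finite fourth moment, then $\lambda^2\mathcal E(\xi,\lambda)/n\to\kappa v^2$ in $L^1$ as $\lambda\to\infty$ and $n/\lambda^2\to\infty$, where $\kappa=\pi^2/24$.*

*Proof.* (a) Let $\theta$ be the fit to $\xi$ and suppose that $t=\theta_i>0$. Let $I$ be the maximal interval containing $i$ on which $\theta\ge t$. If $I=(0,n]$, then $t$ is at most the sample mean $\bar\xi$. Otherwise (1) gives $\xi(I)\ge t|I|+\lambda$. Cutting $I$ at $i$, one of the two parts $I'$ then satisfies $\xi(I')\ge t|I'|+\lambda/2$.

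Negative values are treated symmetrically. With $X^*_\ell=\max_{k\le\ell}|X_k|$ for an infinite walk, we obtain

$$\mathbb E\,\theta_i^2\le\frac vn+C\sum_{\ell=1,2,4,\dots}\ell^{-2}\,\mathbb E(X_\ell^*-\lambda/2)_+^2 .$$

By Doob's inequality, the terms with $\ell>\lambda^2/v$ contribute at most $Cv^2/\lambda^2$. For the others we use the Fuk–Nagaev inequality, which follows from truncation at $y/3$ and Bennett's maximal inequality:

$$\mathbb P(X_\ell^*>y)\le\ell\,\mathbb P(|\xi_1|>y/3)+C(\ell v/y^2)^3 .$$

Integrating against $2y\,dy$ over $y>\lambda/2$ bounds the $\ell$-th term by $C\ell^{-1}\mathbb E[\xi_1^2\mathbf 1_{|\xi_1|>\lambda/6}]+C\ell v^3/\lambda^4$. Summing over $\ell$ and $i$ proves the bound. In the Gaussian case, the truncated moment is at most $36\,\mathbb E\xi_1^4/\lambda^2=108v^2/\lambda^2$.

(b) For a Brownian motion $W$ of variance $v$ on $[0,n]$, the convergence is Theorem 1.1 of [12], and $\kappa$ is computed in [11]. Adding admissible functions shows that

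$$\mathcal E(X+X',\lambda+\lambda')^{1/2}\le\mathcal E(X,\lambda)^{1/2}+\mathcal E(X',\lambda')^{1/2}.$$

We can therefore compare $\mathcal E(X,\lambda)$ with $\mathcal E(W,(1\pm2\delta)\lambda)$. It suffices to find, for all $\delta,\eta>0$, a coupling such that

$$\limsup\ (\lambda^2/n)\,\mathbb E\,\mathcal E(X-W,2\delta\lambda)\le C\eta^2/\delta^2,\tag{4}$$

and then to let $\eta\to0$ and $\delta\to0$.

By the central limit theorem in the quadratic Wasserstein distance, there are an integer $m$ and a coupling on $[0,m]$ with $\mathbb E(X_m-W_m)^2\le\eta m$. Repeat it independently on successive periods of length $m$. Write $X-W=D+D'$, where $D$ interpolates $X-W$ linearly at the multiples of $m$ and is constant after the last one. Part (a), applied to the increments of $D$, gives

$$\mathbb E\,\mathcal E(D,\delta\lambda)\le C\eta^2n/(\delta\lambda)^2+o(n/\lambda^2).$$

For $D'$ we concatenate minimizers over the periods. On a complete period, the energy is zero unless $\sup|D'|>\delta\lambda$. This event has probability $o(\lambda^{-4})$, by the fourth moment assumption. When $\delta\lambda\ge1$, the energy on a period is at most its value at radius $1$, which is square integrable (see [12, Section 2.2] for the Brownian part). By the Cauchy–Schwarz inequality, each complete period thus contributes $o(\lambda^{-2})$ in mean. The incomplete period contributes $O(1)$, and (4) follows. $\square$

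To account for the signal, define

$$\Psi(\xi,\lambda)=\max_f\big\{\langle\xi,f\rangle-\tfrac12\|f\|^2-\lambda\big(\mathrm{TV}(\mu+f)-\mathrm{TV}(\mu)\big)\big\}\ \ge0 .$$

For $\xi=\varepsilon$, the maximizer is $f=\theta^\lambda-\mu$.

**Lemma 2.** *We have $2\Psi(\xi,\lambda)\ge\mathcal E(\xi,\lambda)$. If the $\xi_i$ are i.i.d. and centered with variance $v$, and $\lambda\ge1$, then*

$$\mathbb E\big[2\Psi(\xi,\lambda)-\mathcal E(\xi,\lambda)\big]\le C\big((1+v)K^\star\log(e\lambda^2)+\lambda^2H\big).$$

*Proof.* The first claim follows from (3) and $\mathrm{TV}(\mu+f)-\mathrm{TV}(\mu)\le\mathrm{TV}(f)$.

For the second, consider a sequence $F=X+u$ with $|u|\le\lambda$, $u_0=u_n=0$ and $u_{\tau_j}=\lambda\,\mathrm{sign}(\mu_{\tau_j+1}-\mu_{\tau_j})$ for all $j$. Then $\lambda(\mathrm{TV}(\mu+f)-\mathrm{TV}(\mu))\ge\sum_ku_k(f_{k+1}-f_k)$. Summation by parts gives $2\Psi\le\sum_k(F_k-F_{k-1})^2$.

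We build such an $F$ from the minimizer defining $\mathcal E(\xi,\lambda)$. Put $w_j=\min(n_j,\lceil\lambda^2\rceil)$ and suppose that $\mu$ jumps upward at $\tau_j$. On each of $[\tau_j-w_j,\tau_j]$ and $[\tau_j,\tau_j+w_{j+1}]$, let $\Gamma$ be the greatest convex minorant of $X$, plus the affine function equal to $\lambda$ at $\tau_j$ and $-\lambda$ at the other end.

Replace $F$ by $\max(F,\Gamma)$ on these two intervals. The new sequence stays within $\lambda$ of $X$ and equals $X+\lambda$ at $\tau_j$. It is unchanged at the two outer ends, hence at $0$, at $n$ and at the other change-points. Its energy increases by at most the energy of $\Gamma$. Downward jumps are symmetric.

The convex minorant of a walk with $w$ steps has expected energy $v\sum_{k\le w}1/k$ [18], and the affine function has energy $4\lambda^2/w$. Since $\lambda^2/w_j\le1+\lambda^2/n_j$, summing over $j$ concludes the proof. $\square$

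*Proof of Proposition 1.* Let $\psi_i=V'(\varepsilon_i)$. Since $V'$ grows at most linearly, $\psi_1$ has a finite fourth moment. Integration by parts gives $\mathbb E\psi_1=0$ and $\mathbb E\varepsilon_1\psi_1=1$. Fix $x>0$ and take $\lambda=x\sqrt{n/M}$. By the two lemmas and (2), for every small fixed $\alpha$,

$$\frac{\Psi(\varepsilon+\alpha\psi,\lambda)}M\to\frac{\kappa\,(\sigma^2+2\alpha+\alpha^2\mathbb E\psi_1^2)^2}{2x^2}\quad\text{in }L^1.\tag{5}$$

We shall differentiate this limit once in $\alpha$ and twice in $x$.

*The number of candidates.* Let $f=\theta^\lambda-\mu$. For both signs of $\alpha$,

$$\alpha\langle\psi,f\rangle\le\Psi(\varepsilon+\alpha\psi,\lambda)-\Psi(\varepsilon,\lambda).\tag{6}$$

Together with (5), this gives $\mathbb E\langle\psi,f\rangle=O(M)$ and, letting $\alpha\to0$, $\langle\psi,f\rangle/M\to2\kappa\sigma^2/x^2$ in probability. Strong concavity gives $\|f\|^2\le2\Psi(\varepsilon,\lambda)$, so $\mathbb E\|f\|^2=O(M)$.

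One and two integrations by parts give, respectively,

$$\mathbb E\operatorname{div}f=\mathbb E\langle\psi,f\rangle,\qquad\mathbb E\big(\langle\psi,f\rangle-\operatorname{div}f\big)^2=\mathbb E\sum_iV''(\varepsilon_i)f_i^2+\mathbb E\operatorname{tr}\big((\nabla f)^2\big).\tag{7}$$

These identities extend from smooth compactly supported maps to Lipschitz maps by cut-off and mollification, with the fourth moment providing domination. Here $\nabla f=P_{S_\lambda}$, so $\operatorname{div}f=\operatorname{tr}((\nabla f)^2)=|S_\lambda|+1$. The second quantity in (7) is thus $O(M)$, and

$$|S_\lambda|/M\to2\kappa\sigma^2/x^2\quad\text{in probability}.\tag{8}$$

*The residual sum of squares.* Put $J_\lambda=\|Y-P_{S_\lambda}Y\|^2$. By (1), $\theta^\lambda=P_{S_\lambda}Y+\lambda d_\lambda$, where $d_\lambda$ equals $(u_b-u_a)/(\lambda(b-a))$ on the block $(a,b]$. This vector depends only on the jumps and their signs. Summation by parts gives $\mathrm{TV}(\theta^\lambda)=-\langle d_\lambda,\theta^\lambda\rangle$. Writing $\Psi(\lambda)=\Psi(\varepsilon,\lambda)$, we obtain

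$$\Psi(\lambda)=\tfrac12\big(\|\varepsilon\|^2-J_\lambda\big)+\lambda\big(\mathrm{TV}(\mu)+\langle d_\lambda,Y\rangle\big)+\tfrac12\lambda^2\|d_\lambda\|^2 .$$

Both $J_\lambda$ and $d_\lambda$ are right-continuous step functions of $\lambda$. Hence, with right derivatives,

$$\|\varepsilon\|^2-J_\lambda=2\Psi-2\lambda\Psi'+\lambda^2\Psi''.\tag{9}$$

The function $\Psi$ is convex, and $\Psi'=\mathrm{TV}(\mu)-\mathrm{TV}(\theta^\lambda)$ is continuous. Since jumps keep their signs, $d_{\lambda'}=P_{S_{\lambda'}}d_\lambda$ for $\lambda'>\lambda$. Therefore $\Psi''=\|d_\lambda\|^2$ is nonincreasing, and $\Psi'$ is concave.

If convex or concave functions converge pointwise in probability to a differentiable function, so do their one-sided derivatives, as one sees from difference quotients. We may thus differentiate (5) twice in $x$ at $\alpha=0$. By (9),

$$\big(\|\varepsilon\|^2-J_\lambda\big)/M\to(1+2+3)\,\kappa\sigma^4/x^2\quad\text{in probability}.\tag{10}$$

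Finally, $|S_\lambda|$ and $J_\lambda$ are monotone in $\lambda$. By (8), $\hat\lambda\sqrt{M/n}\to x_0=\sigma\sqrt{2\kappa}$. Since $J(M)=J_{\hat\lambda}$, applying (10) on both sides of $x_0$ gives the limit $6\kappa\sigma^4/x_0^2=3\sigma^2$. $\square$

### 2.3 The cost of choosing among the candidates

The noise is Gaussian from now on. Searching for $K$ change-points among $M$ *fixed* locations calls for a penalty of order $K\log(eM/K)$. Let

$$\Lambda=2+\log\frac nM,\qquad p(K)=(K+1)\log\Big(\frac M{K+1}+\Lambda\Big).$$

For $K\ge1$, this has the same order as soon as $M\ge K\Lambda$. The next result shows that $p$ suffices for the data-dependent set $S$. It assumes nothing about the signal.

**Proposition 2.** *There is an absolute constant $C_0$ such that, for all $\mu\in\mathbb R^n$, all $M$ and all $x\ge1$, with probability at least $1-2e^{-x}$,*

$$\|P_T\varepsilon\|^2\le C_0\big(\|\mu-P_T\mu\|^2+\sigma^2p(|T|)+\sigma^2x\big)\quad\text{for all }T\subset S.\tag{11}$$

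*Let $A\ge4C_0$, let $\hat T$ minimize $\|Y-P_TY\|^2+A\sigma^2p(|T|)$ over $T\subset S$, and put $\hat\mu=P_{\hat T}Y$. On the same event,*

$$\|\hat\mu-\mu\|^2\le C\min_{T\subset S}\big\{\|\mu-P_T\mu\|^2+A\sigma^2p(|T|)+\sigma^2x\big\}.\tag{12}$$

The key is a deterministic estimate. On a window where the partial sums of the data are close to a path of small energy, the Lasso jumps capture little energy, whatever happens outside the window.

**Lemma 3.** *Let $\Omega=(\omega,\omega+7q]$, with integers $q\ge1$ and $0<\omega<n-7q$. Let $m\in\mathbb R$, $g\in\mathbb R^\Omega$ and $0\le\eta\le\lambda$ satisfy*

$$\big|Y(I)-m|I|-g(I)\big|\le\eta\quad\text{for every interval }I\subset\Omega .$$

*Then any disjoint intervals $I$ with endpoints in $S_\lambda\cap[\omega+q,\omega+6q]$ satisfy*

$$\sum_I\frac{(Y(I)-m|I|)^2}{|I|}\le C\Big(\|g\|^2+\frac{\eta^2}q\Big).$$

*Proof.* We may take $m=0$. By the Cauchy–Schwarz inequality, we may also assume that the intervals are blocks. Let $g_i^*$ be the largest average of $|g|$ over the subintervals of $\Omega$ containing $i$, and put $h=(\|g\|_1+\eta)/q$.

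Let $B=(a,b]$ be one of the blocks, let $t$ be the value of $\theta^\lambda$ on it, and let $i\in B$. We claim that $|t|\le g_i^*+h$. By symmetry assume $t\ge0$, and let $(a',b']\supset B$ be the maximal interval on which $\theta^\lambda\ge t$.

- If $(a',b']\subset\Omega$, then $u_{a'}=\lambda$ and $u_{b'}=-\lambda$. By (1), $g(a',b']\ge t(b'-a')+2\lambda-\eta$, so $t\le g_i^*$.
- If $b'>\omega+7q$, then $b$ is an upward jump. By (1), $Y(b,\omega+7q]\ge tq$, so $t\le h$.
- If $a'<\omega$, then $a$ is a downward jump. By (1), $Y(\omega,a]\ge tq$, so $t\le h$.

This proves the claim. Next, $Y(B)-t|B|\in\{0,\pm2\lambda\}$. If this quantity is nonzero, then

$$2\eta\le2\lambda\le|g(B)|+\eta+|t||B|,$$

so that $|Y(B)|\le|g(B)|+\eta\le2|g(B)|+|t||B|$. In all cases, $|Y(B)|/|B|\le3g_i^*+h$.

We square and sum over $i$. The result follows from the Hardy–Littlewood inequality $\|g^*\|\le C\|g\|$ and from $qh^2\le14\|g\|^2+2\eta^2/q$. $\square$

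*Proof of Proposition 2.* We may take $\sigma=1$ and $x$ an integer. Let $T_0$ minimize $\|\mu-P_T\mu\|^2+|T|$ over *all* sets $T$, and put $K_0=|T_0|$ and $r=\mu-P_{T_0}\mu$. These objects are deterministic. For (11), it suffices to prove that

$$\|P_T\varepsilon\|^2\le C\big(\|r\|^2+K_0+p(|T|)+x\big)\quad\text{for all }T\subset S.\tag{13}$$

*A lower bound on $\hat\lambda$.* Let $w=2\lfloor n/(4(M+x))\rfloor$, and suppose that $w\ge8$. Take $2(M+x)$ disjoint intervals of length $w$. The fit $\theta^{\hat\lambda}$ is constant on at least half of them. On each of those, by (1), the sums of $Y$ over the two halves differ by at most $4\hat\lambda$.

These differences are independent Gaussian variables of variance $w$. Whatever its mean, each lies in $[-\sqrt w/16,\sqrt w/16]$ with probability at most $1/20$. Hence

$$\mathbb P(\hat\lambda\le\sqrt w/64)\le(4/20)^{M+x}\le e^{-x}.\tag{14}$$

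If $w<8$, no bound on $\hat\lambda$ will be needed.

*A deterministic family of cells.* For $0\le k\le n$, let $\rho(k)=\min\big(w,\operatorname{dist}(k,T_0\cup\{0,n\})\big)$. If $\rho(k)<8$, put $q(k)=0$ and $s(k)=k$. Otherwise, let $q(k)\ge1$ be the largest power of two with $8q(k)\le\rho(k)$, and let $s(k)$ be the largest multiple of $q(k)$ not exceeding $k$. The *cell* of $k$ is $Q=[s,s+q]$. If $q\ge1$, its *window* is $\Omega_Q=(s-3q,s+4q]$.

The ends of a window lie strictly between $0$ and $n$, and $P_{T_0}\mu$ is constant on it. Since $\rho$ is 1-Lipschitz, $4q\le\rho(i)<20q$ for $i\in\Omega_Q$. A given $i$ is therefore covered by windows of at most three sizes, hence by at most 21 windows.

The number $N$ of distinct cells satisfies

$$N\le C\big(M+x+(K_0+1)\Lambda\big).\tag{15}$$

Indeed, if $w<8$ then $n<16(M+x)$. Otherwise the largest permitted size exceeds $w/16$ and accounts for at most $C(M+x)$ cells. There are at most $C\Lambda$ other sizes $q$. Each occurs only within distance $16\max(q,1)$ of $T_0\cup\{0,n\}$, and so accounts for at most $C(K_0+1)$ cells.

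*The noise on the cells.* Put $Z_Q=\mathcal E(\varepsilon|_{\Omega_Q},\sqrt q/128)$ if $q\ge1$, and $Z_Q=0$ otherwise. Lemma 1(a) gives $\mathbb EZ_Q\le C$. By definition, there is a vector $g_Q$ with $\|g_Q\|^2=Z_Q$ such that, for all intervals $I\subset\Omega_Q$,

$$|\varepsilon(I)-g_Q(I)|\le\sqrt q/64,\quad\text{and hence}\quad\varepsilon(I)^2\le Cq(1+Z_Q).\tag{16}$$

For a nonempty family $\mathcal Q$ of cells, let $\partial\mathcal Q$ be the set of their endpoints other than $0$ and $n$, and put

$$\Phi_{\mathcal Q}^2=\|P_{\partial\mathcal Q}\,\varepsilon\|^2+\sum_{Q\in\mathcal Q}Z_Q .$$

Each $\sqrt{Z_Q}$ is the distance from $\varepsilon|_{\Omega_Q}$ to a fixed set. Thus $\Phi_{\mathcal Q}$ is a $\sqrt{22}$-Lipschitz function of $\varepsilon$, and $\mathbb E\Phi_{\mathcal Q}^2\le C|\mathcal Q|$. There are at most $(eN/j)^j$ families of size $j$. By Gaussian concentration and a union bound, with probability at least $1-e^{-x}$,

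$$\Phi_{\mathcal Q}^2\le C\big(|\mathcal Q|\log(eN/|\mathcal Q|)+x\big)\quad\text{for all }\mathcal Q.\tag{17}$$

*Summing over the segments.* We work on the event (17) and, if $w\ge8$, outside the event in (14). Let $T\subset S$ have $K$ elements, and let $\mathcal Q$ consist of the cells of the points of $T\cup\{0,n\}$. The quantity $\|P_T\varepsilon\|^2$ is the sum of $\varepsilon(a,b]^2/(b-a)$ over the segments $(a,b]$ of $T$.

First consider the segments with $b-a\ge q(a)+q(b)$. Put $a'=s(a)+q(a)$ and $b'=s(b)$, so that $a\le a'\le b'\le b$. With the convention $0/0=0$,

$$\frac{\varepsilon(a,b]^2}{b-a}\le3\left(\frac{\varepsilon(a,a']^2}{q(a)}+\frac{\varepsilon(a',b']^2}{b'-a'}+\frac{\varepsilon(b',b]^2}{q(b)}\right).$$

The middle intervals are disjoint and have endpoints in $\partial\mathcal Q\cup\{0,n\}$, so their terms sum to at most $\|P_{\partial\mathcal Q}\varepsilon\|^2$. The other terms are bounded by (16).

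Assign each remaining segment to the larger of the cells of its two endpoints, say $Q=[s,s+q]$. Then $q\ge1$ and $b-a<2q$, so $a,b\in S\cap[s-2q,s+3q]$. Apply Lemma 3 on $\Omega_Q$, with $m$ the value of $P_{T_0}\mu$ there, $g=g_Q+r|_{\Omega_Q}$ and $\eta=\sqrt q/64\le\hat\lambda$. Since $\varepsilon=Y-m-r$ on $\Omega_Q$, the segments assigned to $Q$ contribute at most $C(1+Z_Q+\|r|_{\Omega_Q}\|^2)$.

Because the windows have bounded overlap, we obtain

$$\|P_T\varepsilon\|^2\le C\big(\Phi_{\mathcal Q}^2+|\mathcal Q|+\|r\|^2\big).$$

Now $|\mathcal Q|\le K+2$, and (15) gives

$$\frac N{K+1}\le C\Big(\frac M{K+1}+\Lambda\Big)\Big(1+\frac{K_0+x}{K+1}\Big).$$

Using $\log(1+y)\le y$, we find

$$|\mathcal Q|\log\frac{eN}{|\mathcal Q|}\le(K+2)\log\Big(e+\frac{eN}{K+2}\Big)\le C\big(p(K)+K_0+x\big).$$

With (17), this proves (13).

*The oracle inequality.* Let $T\subset S$ and $\beta=\|\mu-P_T\mu\|^2$. The definition of $\hat T$ and the bound $\|Y-P_TY\|\le\|Y-P_T\mu\|$ give

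$$\|\hat\mu-\mu\|^2\le\beta+2\langle\varepsilon,\hat\mu-P_T\mu\rangle+Ap(|T|)-Ap(|\hat T|).$$

The cross term is at most $4\|P_{T\cup\hat T}\varepsilon\|^2+\frac12\|\hat\mu-\mu\|^2+\frac12\beta$. The function $p$ is increasing and subadditive, so (11) yields

$$\|P_{T\cup\hat T}\varepsilon\|^2\le C_0\big(\beta+p(|T|)+p(|\hat T|)+x\big).$$

Since $A\ge4C_0$, (12) follows. $\square$

The term $K\log(M/K)$ in (11) cannot be removed, as pure noise already shows.

**Proposition 3.** *Let $\mu=0$, $M\to\infty$, $M/n\to0$ and $2\le K=o(M)$. For every $\delta\in(0,2)$, with probability tending to one,*

$$\max_{T\subset S,\ |T|\le K}\|P_T\varepsilon\|^2\ge(2-\delta)\,\sigma^2\lfloor K/2\rfloor\log(M/K).$$

*Proof.* Take $\sigma=1$ and set

$$z=\sqrt{(2-\delta)\log(M/K)},\quad w=\lceil n/M\rceil,\quad\lambda=z\sqrt w/4,\quad t=z/(2\sqrt w).$$

Since $z\to\infty$, Proposition 1 gives $S_\lambda\subset S$ with probability tending to one.

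Cut the sample into about $M/3$ triples of adjacent intervals of length $w$. Call a triple *good* if the sum of $Y$ exceeds $z\sqrt w=tw+2\lambda$ on the middle interval and is below $0=tw-2\lambda$ on the other two. The number of good triples is binomial, and its mean divided by $K$ tends to infinity. It therefore exceeds $K$ with probability tending to one.

In a good triple, (1) shows that $\theta^\lambda$ exceeds $t$ somewhere in the middle interval and is below $t$ somewhere in each outer one. The triple thus contains a maximal interval $I$ on which $\theta^\lambda>t$. Its endpoints belong to $S_\lambda$, and

$$Y(I)^2/|I|\ge(t|I|+2\lambda)^2/|I|\ge8t\lambda=z^2.$$

Take for $T$ the endpoints of $\lfloor K/2\rfloor$ such intervals. $\square$

## 3 Practical approach

**Reading the ratios.** In [8], the number of change-points is chosen by thresholding $\rho_k=J(k+1)/J(k)$, which is reported to be close to one beyond the true number. Proposition 1 quantifies this for a constant signal. When $1\ll M\ll n$,

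$$(\rho_0\rho_1\cdots\rho_{M-1})^{1/M}=1-\frac{3+o_P(1)}n .$$

For the full DP and Gaussian noise, the argument in the introduction replaces $3$ by at least $(1-o_P(1))\log(n/M)$.

**Estimating the variance.** Under the assumptions of Proposition 1, the right divisor for the residual sum of squares is $n-3M$:

$$\frac{J(M)}{n-3M}=\frac{\|\varepsilon\|^2}n\big(1+o_P(M/n)\big).$$

**Selecting the number of change-points.** The estimator $\hat\mu$ of Proposition 2 keeps the first two steps of Cachalot and replaces the ratio rule by a penalty.

---

**Input:** observations $Y$, budget $M$, variance $\sigma^2$, constant $A\ge4C_0$.

1. Follow the Lasso path to obtain the candidate set $S$.
2. Compute $J(0),\dots,J(M)$ by rDP.
3. Choose the smallest $K$ minimizing $J(K)+A\sigma^2p(K)$.

**Output:** the corresponding least-squares fit $\hat\mu$.

---

## 4 Discussion

For the exhaustive search, penalties of order $K\log(n/K)$ are sufficient and necessary [2], [10]. The same bounds apply to any data-dependent subfamily, but they retain $\log n$. The usual way to pay only for the screened variables is to split the sample [23]. Proposition 2 shows that splitting is unnecessary here.

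Earlier analyses of Lasso screening for change-points concern consistency and localization [3], [9], [14], [24], or the failure of the Lasso on staircases [17]. For well-spaced change-points, the best loss bound we know for the Lasso is $\sigma^2K^\star\log(en/K^\star)$ [7]. Its pointwise limit law was recently obtained in [6]. The argument by maximal intervals in Lemmas 1 and 3 is akin to the pointwise analyses of [6] and [24]. Bounding the error through a subgradient at $\mu$, as in Lemma 2, is the method used in [7].

The closest antecedent of Proposition 1 is the work of Mikkelsen and Hansen [15] on the "search degrees of freedom" of [19]. For Gaussian noise and fixed $\lambda$, they prove that refitting after the Lasso has $d(\lambda)-\lambda d'(\lambda)$ degrees of freedom, where $d(\lambda)$ is the expected dimension. A law $d(\lambda)\propto\lambda^{-2}$ would formally give the factor three. We establish this law, and we justify the differentiation through the pathwise identity (9). The conclusion then holds in probability, at a fixed budget, and beyond Gaussian noise.

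The second identity in (7) is the second-order Stein formula, which Bellec and Zhang [1] applied to the size of the Lasso support. Lemma 1(b) rests on [11] and [12], and versions for random walks appear in [13]. A charge of about three parameters per knot is a familiar heuristic for adaptive splines [4]. A factor three also arises, by a different mechanism, in Ninomiya's criterion for locating a *true* change-point [16].

## 5 Comparison with other methods

We compare $\hat\mu$ with the Lasso $\theta^\lambda$ and with the exact least-squares fit $\hat\mu^{\rm DP}_K$ having at most $K$ change-points. Both competitors may be tuned with knowledge of $\mu$.

Let $\mathcal M$ be the class of signals with $K^\star$ change-points whose segments all have length at least $n/(4K^\star)$. The sizes of the jumps are arbitrary.

**Proposition 4.** *Let $2\le K^\star=o(n)$, $L=\log(n/K^\star)$ and $M=\lceil K^\star L^2\rceil$, and fix $A\ge4C_0$.*

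*(i) Uniformly over $\mu\in\mathcal M$, $\ \|\hat\mu-\mu\|^2=O_P(\sigma^2K^\star\log L)$.*

*(ii) For some $\mu\in\mathcal M$, $\ \min_K\|\hat\mu_K^{\rm DP}-\mu\|^2\ge c\,\sigma^2K^\star L$ with probability tending to one.*

*(iii) For some $\mu\in\mathcal M$, $\ \inf_\lambda\|\theta^\lambda-\mu\|^2\ge c\,\sigma^2K^\star L$ with probability tending to one.*

*Proof.* Take $\sigma=1$.

(i) Let $\lambda=\sqrt{n/K^\star}$, so that $\lambda^2H\le CK^\star$. By (6), (7) and Lemmas 1(a) and 2,

$$\mathbb E|S_\lambda|\le\mathbb E\Psi(2\varepsilon,\lambda)\le CK^\star L.$$

Hence $S_\lambda\subset S$ with probability at least $1-C/L$.

For each $\tau_j$, put in $T$ the largest point of $S_\lambda$ not exceeding $\tau_j$ and the smallest point not below it, when they exist. Then $|T|\le2K^\star$, so $p(|T|)\le CK^\star\log L$. A segment of $T$ on which $\mu$ is not constant is a block of $\theta^\lambda$. Thus $\|\mu-P_T\mu\|^2$ is at most the sum of $(\theta_i^\lambda-\mu_i)^2$ over such blocks. These blocks meet each true segment in at most two pieces, each a prefix or a suffix.

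Let $U_j$ be the maximum of $|\varepsilon(I)|/\sqrt{|I|}$ over the prefixes and suffixes of the $j$-th true segment $(\tau,\tau']$. By symmetry, it suffices to consider a prefix on which $\theta^\lambda-\mu=t>0$. Let $(\tau,b]$ be the longest prefix on which $\theta^\lambda-\mu\ge t$.

- If $b<\tau'$, then $b$ is a downward jump, and (1) gives $t(b-\tau)\le\varepsilon(\tau,b]$.
- If $b=\tau'$, then (1) gives $tn_j\le\varepsilon(\tau,\tau']+2\lambda$.

In both cases the piece contributes at most $2U_j^2+8\lambda^2/n_j$. Lévy's maximal inequality and a union bound over dyadic lengths give $\mathbb EU_j^2\le C\log(2+\log n_j)$. By concavity, $\mathbb E\|\mu-P_T\mu\|^2\le CK^\star\log L$. Markov's inequality and (12) now prove (i).

(ii) Take segments whose lengths differ by at most one, with levels alternating between $a$ and $-a$, where $\|\mu\|^2=na^2=K^\star L/24$.

Suppose first that $K<\max(2,K^\star/2)$. For large $n$, there are disjoint intervals of half-length at least $n/(4K^\star)$ centered at the true change-points. The fit is constant on at least $K^\star/2$ of them, so its loss is at least $na^2/4$.

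Otherwise $\lfloor K/2\rfloor\ge K^\star/6$. With probability tending to one, at least $K^\star$ observations satisfy $Y_i^2\ge L$, because $n\,\mathbb P(\varepsilon_1>\sqrt L)/K^\star\to\infty$. Least squares maximizes $\|P_TY\|$ and can isolate $\lceil K^\star/6\rceil$ of these observations. Hence $\|\hat\mu_K^{\rm DP}\|^2\ge K^\star L/6=4\|\mu\|^2$, and the loss is at least $\|\mu\|^2$.

(iii) Use the same segments, with levels increasing by steps of $3\sqrt n$. Since $n\ge K^\star L$, we need only consider those $\lambda$ for which $f=\theta^\lambda-\mu$ satisfies $\|f\|^2<n$. Every $\tau_j$ is then an upward jump of $\theta^\lambda$.

By (1), on each of the $K^\star-1$ inner segments, the partial sums of $f$ lie below those of $\varepsilon$, with equality at the end. Let $g$ be the vector of slopes of the greatest convex minorant of the latter. This vector increases only where the minorant touches the walk. Summation by parts therefore gives $\langle f-g,g\rangle\ge0$ on the segment, whence $\|f\|^2\ge\sum\|g\|^2$, the sum being over the inner segments.

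This lower bound does not depend on $\lambda$. It is the square of a 1-Lipschitz function of $\varepsilon$, since each $g$ is a projection on the monotone cone. Its mean is at least $cK^\star L$ by [18]. Gaussian concentration concludes the proof. $\square$

Proposition 4 compares the method with its two ingredients and does not assert minimax optimality. Constraints or penalties on segment lengths, as in [22], are another way to limit overfitting. Here the Lasso does so implicitly, through the budget $M$.

## 6 Conclusion and prospects

Restricting dynamic programming to the Lasso candidates is a form of regularization. A candidate costs three degrees of freedom on average, and the price of choosing among the candidates is governed by $K_{\max}$ rather than by $n$. On well-spaced signals, this lowers the worst-case loss per change-point from a logarithm to at most an iterated logarithm.

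Two questions remain open. We do not know whether the term $\Lambda$ can be removed from $p(K)$. We have also not optimized $C_0$, so the constant $A$ would have to be calibrated in practice.
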